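# A Sharp Threshold for Saddle Points of Smooth Lagrangians That Are Affine in the Multipliers

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A solution of a nonconcave program need not correspond to a saddle point of the ordinary Lagrangian. In 1956 Arrow and Hurwicz recovered a local saddle point by modifying the Lagrangian [1]. In 1971 Arrow, Gould and Howe did the same for a general class of twice differentiable multiplier functions, assuming second order sufficiency and strict complementarity [2]. In 1974 Rockafellar dispensed with strict complementarity by means of the quadratic augmented Lagrangian, which is not twice differentiable at a degenerate solution [3]. A later result without strict complementarity is due to Wu and Luo [4].

In this paper we determine how far strict complementarity can be dropped when smoothness is kept. We consider Lagrangians which are twice differentiable in the constraint values and, like the examples M1–M3 of [2], affine in nonnegative multipliers. They may couple the constraints in any way, and may have any number of multipliers. Programs with $m$ inequality constraints and orthonormal active gradients are graded by a ratio of the kind that governs the penalty parameter in the appendix to [2]: the norm of the Hessian of the Lagrangian, divided by its least curvature on the critical cone. We ask how many multipliers one Lagrangian needs in order to have local saddle points for all programs whose ratio is below $\kappa$. The answer is

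$$\text{exactly } m \ \text{ if } 1<\kappa\le 2,\qquad\qquad \exp(\Theta(m^2))\ \text{ for each fixed }\kappa>2 .$$

The lower bound holds for typical members of a random family of quadratic programs. If the multipliers may range over an arbitrary polyhedron, the threshold is still 2, and beyond it the polyhedron needs at least $\exp(cm^{1/3})$ inequalities.

The proof concerns the approximation of copositive matrices. The closest earlier result is that of Bandeira, Kunisky and Wein [5]. They showed that, for a random quadratic form on the nonnegative unit vectors, adding the $m(m-1)/2$ inequalities $X_{ij}\ge0$ to the semidefinite relaxation gives no asymptotic improvement on the eigenvalue bound. We use a variant of their test matrix, and show that for a random projection the same failure occurs with any fixed list of $\exp(cm^2)$ valid inequalities. Aubrun and Szarek posed an analogous counting problem for entanglement tests, and obtained a superexponential bound by a different method [6]. Lower bounds for extended formulations, such as the recent ones of Kothari and Lin [7], measure a different quantity, which in our problem is only $\exp(O(m))$.

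## II. Reduction to a Matrix Problem

Since strict complementarity concerns only inequalities, we take the program to be

$$(P)\qquad \max_{x\in R^n} f(x),\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

with twice continuously differentiable data. Let $L(x,\mu)=f(x)-\mu^Tg(x)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices, and $\|A\|_F^2=\langle A,A\rangle$. The vector of ones is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. A symmetric matrix $C$ is *copositive* if $x^TCx\ge0$ for all $x\ge0$.

Given $(x^*,\mu^*)$, divide the active constraints into $\mathcal I_+$, where $\mu_i^*>0$, and $\mathcal I_0$, where $\mu_i^*=0$. With gradients taken at $x^*$, put

$$Q=-\nabla^2L(x^*,\mu^*),\qquad T=\{y:\nabla g_i^Ty=0,\ i\in\mathcal I_+\},\qquad K=\{y\in T:\nabla g_i^Ty\le0,\ i\in\mathcal I_0\}.$$

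For $\kappa>1$, let $\mathcal P(m,\kappa)$ be the class of programs, in any number of variables and with a designated point $x^*$, such that

(a) $(x^*,\mu^*)$ satisfies the Kuhn–Tucker conditions;

(b) the gradients of the active constraints are orthonormal;

(c) for some $a>0$, we have $y^TQy\ge a|y|^2$ on $K$ and $\|Q\|<\kappa a$.

Note: If the active gradients are linearly independent, (b) can be arranged by a linear change of variables, which does not affect saddle points. Second order sufficiency then says that (c) holds for some $\kappa$.

Let $W=R^N_+$, and let $\alpha$ range over an unbounded set of positive numbers. A *multiplier function* is a real function $\Lambda(\xi,w,\alpha)$ of $\xi\in R^m$, $w\in W$ and $\alpha$ such that, for each $\alpha$,

(i) $\Lambda$ is affine in $w$;

(ii) $\Lambda$ is twice differentiable in $\xi$ at $\xi=0$;

(iii) $\sup_{w\in W}\Lambda(\xi,w,\alpha)$ equals $0$ if $\xi\le0$, and $+\infty$ otherwise.

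The modified Lagrangian is $P(x,w,\alpha)=f(x)-\Lambda(g(x),w,\alpha)$. Property (iii) says that minimizing over $w$ gives back the program. Examples are

E1: $\quad\sum_i w_i(e^{\alpha\xi_i}-1)/\alpha$

E2: $\quad\sum_i w_i[(1+\xi_i)^{1+\alpha}-1]/(1+\alpha)$, with $\alpha$ even

E3: $\quad\sum_i w_i(e^{\alpha\xi_i}-1)/\alpha-\frac12\sum_{k>m}w_k\,\xi^TC_k\xi$, with each $C_k$ copositive.

The first two come from M2 and M1 of [2], normalized as in Theorem 2 of that paper.

We say that $\Lambda$ *serves* a program if, for every sufficiently large $\alpha$, there is a $w^*\in W$ with

$$P(x,w^*,\alpha)\le P(x^*,w^*,\alpha)\le P(x^*,w,\alpha)\tag{1}$$

for all $x$ near $x^*$ and all $w\in W$. Both $w^*$ and the neighborhood may depend on $\alpha$, and the required size of $\alpha$ may depend on the program. Let $N(m,\kappa)$ be the least $N$ for which one multiplier function serves all of $\mathcal P(m,\kappa)$.

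Our main lower bounds use only the programs

$$(P_A)\qquad \max_{x\in R^m}\ -\tfrac12x^TAx,\quad\text{subject to}\quad -x\le0,$$

with $A$ symmetric and $x^*=0$. Here $\mu^*=0$, $Q=A$ and $K=R^m_+$.

**Lemma 1:** Fix $\Lambda$ and $\alpha$. There is a list of at most $N$ copositive matrices $C_k$, independent of $A$, such that if (1) holds for $(P_A)$ then $A-\sum_k w_k^*C_k$ is positive semidefinite.

**Proof:** Write

$$\Phi(x,w)=-\Lambda(-x,w,\alpha)=\Phi_0(x)+\sum_{k=1}^Nw_k\Phi_k(x).$$

By (iii), $\Phi_k\ge0$ and $\Phi_0=0$ on $R^m_+$. Hence the value, gradient and Hessian of $\Phi_0$ vanish at $0$. If $\Phi_k(0)=0$, then $\nabla\Phi_k(0)\ge0$. If also $\nabla\Phi_k(0)=0$, then $C_k=\nabla^2\Phi_k(0)$ is copositive. These last matrices form the list.

The right inequality in (1) gives $\Phi(0,w^*)=0$. The left one gives $\nabla\Phi(0,w^*)=0$ and $A-\nabla^2\Phi(0,w^*)\succeq0$. The two equations force every $k$ with $w^*_k>0$ to belong to the list. □

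We shall also use Finsler's Lemma (see [2]): if a symmetric matrix $Q'$ is positive definite on the null space of $B$, then $Q'+\alpha B^TB$ is positive definite for all large $\alpha$.

**Theorem 1:** If $1<\kappa\le2$, then E1 serves $\mathcal P(m,\kappa)$, and $N(m,\kappa)=m$. For every $\kappa>1$,

$$m\le N(m,\kappa)\le m+2^m(1+2\kappa)^{m(m+1)}.$$

**Proof:** For $\mu>0$, the problem of maximizing $-\mu^Tx$ over $x\ge0$ belongs to the class. For it, (1) requires $\mu=\sum_k w_k^*\nabla\Phi_k(0)$. Taking $m$ independent vectors $\mu$ and a common large $\alpha$ gives $N\ge m$.

Now take any program in the class, and put $s(y)=(-\nabla g_i^Ty)_{i\in\mathcal I_0}$. Suppose that $C$ is a copositive matrix indexed by $\mathcal I_0$ such that

$$y^TQy-s(y)^TCs(y)>0\qquad\text{for all nonzero }y\in T.\tag{2}$$

Suppose also that $\Lambda(\cdot,w^*,\alpha)$ equals E1, evaluated at $\mu^*$, minus $\frac12\xi_{\mathcal I_0}^TC\xi_{\mathcal I_0}$. Then $\Lambda(g(x^*),w^*,\alpha)=0$, which gives the right inequality in (1). At $x^*$ we have $\nabla P=\nabla L=0$ and

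$$-y^T\nabla^2P\,y=y^TQy-s(y)^TCs(y)+\alpha\sum_{\mathcal I_+}\mu_i^*(\nabla g_i^Ty)^2 .$$

Finsler's Lemma gives the left inequality for large $\alpha$. It remains to supply $C$.

Let $\kappa\le2$. We use the familiar splitting of a vector into positive and negative parts. For $y\in T$ put

$$v=-\sum_{\mathcal I_0}(\nabla g_i^Ty)_+\nabla g_i,\qquad u=y+v.$$

By (b), $u$ and $v$ are orthogonal members of $K$. Since $y=u-v$,

$$y^TQy=2u^TQu+2v^TQv-(u+v)^TQ(u+v)\ge(2a-\|Q\|)|y|^2 .$$

Thus (2) holds with $C=0$, and E1 serves the program.

Let $\kappa$ be arbitrary. If $\mathcal I_0$ is empty, (2) follows from (c). Otherwise define $S$ by

$$s^TSs=\min\{y^TQy:\ y\in T,\ s(y)=s\}.$$

This is the Schur complement of $Q|_T$ with respect to the subspace $\{y\in T:s(y)=0\}\subset K$, on which $Q\succeq aI$. Therefore

$$\|S\|\le\|Q\|+\|Q\|^2/a\le a(\kappa+\kappa^2),\qquad s^TSs\ge a|s|^2\quad(s\ge0).\tag{3}$$

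For each nonempty subset of $\{1,\dots,m\}$, consider the symmetric matrices indexed by it which satisfy (3) with $a=1$. Choose among them a maximal family with mutual distances greater than $1/2$ in operator norm. By comparison of volumes, the family has at most

$$(1+4\kappa+4\kappa^2)^{m(m+1)/2}=(1+2\kappa)^{m(m+1)}$$

members. For each member $S'$, include the copositive matrix $S'-I$, bordered by zeros, in E3.

For the given program, some member satisfies $\|S/a-S'\|\le1/2$. With $C=a(S'-I)$ we have $S-C\succeq\frac a2I$. This proves (2) when $s(y)\ne0$, and (c) proves it when $s(y)=0$. □

Note: If $\alpha\sum_i(\xi_i)_+^2$ is added to E1, then (i) and (iii) persist, (ii) is lost, and $m$ multipliers suffice for every $\kappa$. Indeed, with $w^*=\mu^*$ the second order term of $-P$ is $\frac12y^TQy$ plus $\alpha$ times a continuous nonnegative function which vanishes only on $K$. By compactness the sum is positive on the unit sphere for large $\alpha$. The growth found below is therefore a consequence of smoothness.

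## III. A Lower Bound on the Number of Multipliers

For the main result we need two further lemmas, which are proved in the appendix. A matrix is *completely positive* if it equals $E\,xx^T$ for some random vector $x\ge0$. Such matrices form a convex cone, and have nonnegative inner product with every copositive matrix. We write $Y_{HH}$ for the principal submatrix on an index set $H$, and $e_i$ for the coordinate vectors.

**Lemma 2:** For $0<\theta<1/2$ and $\omega\ge1$ there is an $\eta\in(0,\theta)$, independent of $m$, with the following property. Suppose that $0\preceq Y\preceq\omega I$, and that for some index set $H$

$$\|Y_{HH}-I\|\le\eta,\qquad |(Y-I)e_i|\le\eta\quad(i\notin H).$$

Then $Y+\theta(I+J)$ is completely positive.

For $0<\beta<1/4$, let $r=\lfloor\beta m\rfloor$, and let $G$ be an $m\times r$ matrix of independent standard normal variables. Let $Y=GG^T/r$, and let $\Pi$ be the orthogonal projection on the range of $G$. We always take $m$ so large that $r\ge\beta m/2$.

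**Lemma 3:** For each $\varepsilon>0$ one can choose $\beta$ and $\omega\ge1$ so that the following holds. For every $\eta\in(0,1)$ there are $\gamma,c_1>0$ such that, for large $m$, with probability at least $1-e^{-c_1m}$,

$$x^T\Pi x\le(\tfrac12+\varepsilon)|x|^2\quad\text{for all }x\ge0,\tag{4}$$

$$0\preceq Y\preceq\omega I,\quad\text{and}\quad\|Y_{HH}-I\|\le\eta\ \text{ whenever } |H|\le\gamma m.\tag{5}$$

Moreover, for every fixed symmetric $\Delta$ with $\|\Delta\|\le1/4$,

$$E\exp\big(r\langle\Delta,Y-I\rangle\big)\le\exp\big(2r\|\Delta\|_F^2\big).\tag{6}$$

Now fix $\kappa>2$. Choose $0<\varepsilon<1/4$ with $\kappa(\frac12-2\varepsilon)>1$, and put $\theta=\varepsilon/5$. Take $\beta,\omega$ from Lemma 3, then $\eta$ from Lemma 2, and then $\gamma,c_1$ from Lemma 3. All these constants depend only on $\kappa$. Define

$$A=I-(1+\varepsilon)\Pi,\qquad X=Y+\theta(I+J).$$

**Theorem 2:** For each $\kappa>2$ there is a $c>0$ such that the following holds for all sufficiently large $m$. If $\Lambda$ satisfies (i)–(iii) with $W=R^N_+$ and $N\le\exp(cm^2)$, then with probability at least $1-2e^{-cm}$ the program $(P_A)$ belongs to $\mathcal P(m,\kappa)$ and is not served by $\Lambda$. Consequently $N(m,\kappa)=\exp(\Theta(m^2))$.

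**Proof:** Suppose that (4) and (5) hold. We have $\|A\|\le1$, and for $x\ge0$

$$x^TAx\ge\big[1-(1+\varepsilon)(\tfrac12+\varepsilon)\big]|x|^2\ge(\tfrac12-2\varepsilon)|x|^2 .$$

Thus $(P_A)$ belongs to $\mathcal P(m,\kappa)$. Also $\Pi Y=Y$, and $Y_{ii}\ge1-\eta\ge\frac12$ by (5). Hence

$$\langle A,X\rangle\le-\varepsilon\operatorname{tr}Y+2\theta m\le-\varepsilon m/10 .\tag{7}$$

We claim that for every fixed copositive matrix $C$,

$$\Pr\{(5)\text{ holds and }\langle C,X\rangle<0\}\le\exp(-c_2m^2),\qquad c_2=\frac{\beta\gamma\eta^2}{16\,\omega}.\tag{8}$$

Let $q$ be this probability, and assume $q>0$. Let $\bar Y$ be the conditional expectation of $Y$ given the event in (8), and put $\Delta=\bar Y-I$. The conditions (5) are convex in $Y$, so $\bar Y$ satisfies them. Furthermore $\langle C,\bar Y+\theta(I+J)\rangle<0$, so $\bar Y+\theta(I+J)$ is not completely positive.

Let $H=\{i:|\Delta e_i|>\eta\}$. If $|H|\le\gamma m$, then Lemma 2 would apply to $\bar Y$, a contradiction. Therefore

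$$\|\Delta\|_F^2>\gamma\eta^2m .$$

Put $t=1/(4\omega)$, so that $\|t\Delta\|\le1/4$. Jensen's inequality for the conditional distribution, followed by (6), gives

$$q\exp\big(rt\|\Delta\|_F^2\big)\le E\exp\big(r\langle t\Delta,Y-I\rangle\big)\le\exp\big(2rt^2\|\Delta\|_F^2\big).$$

Since $2t^2\le t/2$, we obtain $q\le\exp(-rt\|\Delta\|_F^2/2)\le\exp(-c_2m^2)$. This proves (8).

Let $c=\min(c_1,c_2/2)$. Fix $\alpha$, and take the matrices $C_k$ of Lemma 1. By Lemma 3 and (8), there is an event $\mathcal E_\alpha$ of probability at least

$$1-e^{-c_1m}-Ne^{-c_2m^2}\ge1-2e^{-cm}$$

on which (4) and (5) hold and $\langle C_k,X\rangle\ge0$ for all $k$. If (1) held for an outcome in $\mathcal E_\alpha$, then Lemma 1 and $X\succeq0$ would give

$$\langle A,X\rangle\ge\sum_kw_k^*\langle C_k,X\rangle\ge0,$$

contrary to (7).

Finally, choose a sequence $\alpha_j\to\infty$. By Fatou's lemma, with probability at least $1-2e^{-cm}$ infinitely many of the events $\mathcal E_{\alpha_j}$ occur. In that case $(P_A)$ is in the class and is not served. Hence $N(m,\kappa)>\exp(cm^2)$, and Theorem 1 gives the matching upper bound. □

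Note: The proof also yields the statement about relaxations made in the introduction. Given any $\exp(cm^2)$ copositive matrices $C_k$, with probability at least $1-2e^{-cm}$,

$$\max\{\langle\Pi,Z\rangle:\ Z\succeq0,\ \operatorname{tr}Z=1,\ \langle C_k,Z\rangle\ge0\text{ for all }k\}\ge1-\varepsilon,$$

as one sees by taking $Z=X/\operatorname{tr}X$. By (4), the maximum of $x^T\Pi x$ over nonnegative unit vectors is at most $\frac12+\varepsilon$.

## IV. Multipliers Subject to Linear Constraints

So far each multiplier has been restricted only in sign. Now let $W$ be any polyhedron, in any dimension, defined by $N$ linear inequalities and any number of linear equations. Retain (i)–(iii), and let $N'(m,\kappa)$ be the least $N$ for which one such multiplier function serves $\mathcal P(m,\kappa)$. By Theorem 1, $N'(m,\kappa)\le m$ for $\kappa\le2$.

The extra freedom reduces the count beyond the threshold, but does not move the threshold. For the lower bound we adapt to our matrices $A$ and $X$ the hypercontractive argument of Fawzi [8, Theorem 2], which draws on Klartag and Regev [9].

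**Theorem 3:** For each $\kappa>2$ there are $c,c'>0$ such that, for all sufficiently large $m$,

$$\exp(cm^{1/3})\le N'(m,\kappa)\le\exp(c'm).$$

**Proof:** For the upper bound we use Pólya's inequalities, as in [10]. Let $d=\lceil2m(\kappa+\kappa^2)\rceil$. For each nonempty index set $H$, introduce a symmetric matrix $C$ of multipliers, indexed by $H$ and restricted by

$$\nu^TC\nu-\sum_iC_{ii}\nu_i\ge0\qquad\text{for all integer vectors }\nu\ge0\text{ with }\sum_i\nu_i=d .$$

Averaging over a multinomial vector $\nu$ with probabilities $p$ gives $d(d-1)p^TCp\ge0$, so $C$ is copositive. Subtract $\frac12\xi_H^TC\xi_H$ from E1 for each $H$. The result satisfies (i)–(iii), and uses at most $m+2^{2m+d}$ inequalities.

For $S$ as in (3), the matrix $C=S-\frac a2I$ is permitted, because

$$\nu^TC\nu\ge\frac{ad^2}{2m}\ge a(\kappa+\kappa^2)d\ge\sum_iC_{ii}\nu_i .$$

It satisfies (2), so the proof of Theorem 1 applies, with the other matrices set to zero.

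For the lower bound put

$$\rho=\frac{\theta}{1+\theta},\qquad h=\Big(\frac{\beta\rho^2m}{16e^2}\Big)^{1/3},$$

and suppose $N+1\le e^{h/2}$. Fix $\alpha$, and let $\Phi(x,w)=-\Lambda(-x,w,\alpha)$. The set

$$W_0=\{w\in W:\ \Phi(0,w)=0,\ \nabla\Phi(0,w)=0\}$$

is obtained from $W$ by adding linear equations. On it, $C(w)=\nabla^2\Phi(0,w)$ is affine and copositive. As in Lemma 1, (1) for $(P_A)$ implies $w^*\in W_0$ and $C(w^*)\preceq A$. We may therefore assume that $W_0$ is nonempty.

Let $x_1,\dots,x_m$ be independent variables, equal to $[\rho(1-\rho)]^{-1/2}$ with probability $\rho$ and to $0$ otherwise. Each has mean $\sqrt\theta$ and variance $1$. Put $z_i=x_i-\sqrt\theta$, and write $E_x$ for expectation over these variables alone. The affine Farkas lemma, applied at each value of $x$, gives

$$x^TC(w)x=\sum_k\ell_k(w)b_k(x)\qquad(w\in W_0).\tag{9}$$

Here $b_k\ge0$, and the functions $\ell_k\ge0$ are the $N$ slacks and the constant $1$. Discard the zero functions $b_k$, and rescale each remaining pair so that $E_xb_k=1$. Call $k$ *flat* if $\max b_k\le e^h$. Define

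$$D(x)=1+\sum_{i<j}Y_{ij}z_iz_j .$$

Fix a flat $k$. Put $B_{ij}=E_x[b_kz_iz_j]$, $F=\sum_{i<j}B_{ij}z_iz_j$ and $\sigma^2=\sum_{i<j}B_{ij}^2=E_xF^2$. For a polynomial of degree two in these variables and $h>2$, the hypercontractive inequality [11, Theorem 10.21] gives $(E_x|F|^h)^{1/h}\le(h/\rho)(E_xF^2)^{1/2}$. Hence

$$\sigma^2=E_x[b_kF]\le\big(E_x[b_k|F|^h]\big)^{1/h}\le(eh/\rho)\,\sigma,$$

so that $\sigma\le\sigma_0=eh/\rho$.

Now $E_x[Db_k]=1+\langle\Delta,Y-I\rangle$, where $\Delta$ has zero diagonal and off-diagonal entries $B_{ij}/2$. In particular $\|\Delta\|_F\le\sigma_0$. Markov's inequality and (6), applied to $-\Delta/(4\sigma_0^2)$, give

$$\Pr\{E_x[Db_k]<0\}\le\exp\big(-r/(8\sigma_0^2)\big)\le e^{-h}.$$

Thus, with probability at least $1-e^{-c_1m}-e^{-h/2}$, (4) and (5) hold and $E_x[Db_k]\ge0$ for every flat $k$. Suppose that (1) holds for such an outcome, and write $C=C(w^*)$.

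Since $C\preceq A\preceq I$, the left side of (9) is $O(m)$. So $\ell_k(w^*)=O(me^{-h})$ whenever $k$ is not flat. By (5), $\max|D|=O(m)$. The implied constants depend only on $\kappa$. Multiplying (9) by $D$ and averaging, we find for large $m$

$$E_x[D\,x^TCx]\ge-O(m^2e^{-h/2})\ge-1 .$$

By independence,

$$E_x[D\,xx^T]=Y-\operatorname{diag}Y+I+\theta J.$$

The matrix $X$ exceeds this by a diagonal matrix with entries $\theta+Y_{ii}-1\ge\theta-\eta>0$. Since $C_{ii}\ge0$, it follows that $\langle A,X\rangle\ge\langle C,X\rangle\ge-1$. This contradicts (7) for large $m$. The passage from a fixed $\alpha$ to a sequence $\alpha_j\to\infty$ is as in Theorem 2. □

Unlike Theorem 2, Theorem 3 leaves the true order of the exponent undetermined.

## APPENDIX

**Proof of Lemma 2:** There are three steps.

*Step (i): If $Z$ is symmetric and $\|Z\|\le1/8$, then $I+J+Z$ is completely positive.*

We use Krivine's device of inverting the arcsine law [12]. Let $Z_0$ be the off-diagonal part of $Z$, so that $\|Z_0\|\le1/4$. The operator norm is submultiplicative under entrywise products. Hence the matrix with entries $\sin(\pi(Z_0)_{ij})$ has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix.

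Let $\chi$ be the vector of signs of a centered normal vector with this covariance. The signs of two standard normal variables with correlation $t$ have correlation $(2/\pi)\arcsin t$, so $E\chi\chi^T=I+2Z_0$. Therefore

$$I+J+Z=\tfrac12E(\mathbf 1+\chi)(\mathbf 1+\chi)^T+\tfrac12J+\big(\tfrac12I+\operatorname{diag}Z\big),$$

and each term is completely positive.

*Step (ii): $Y=BB^T$, where every row of $B-I$ has norm at most $4\sqrt\omega\,\eta$.*

Let $H'$ be the complement of $H$. Since $\eta<1/2$, we have $\|Y_{HH}^{-1/2}\|\le\sqrt2$. Omitting any empty blocks, put

$$U=Y_{H'H}Y_{HH}^{-1/2},\qquad V=Y_{H'H'}-UU^T\succeq0,\qquad B=\begin{pmatrix}Y_{HH}^{1/2}&0\\U&V^{1/2}\end{pmatrix}.$$

Then $BB^T=Y$ and $\|U\|\le\|B\|\le\sqrt\omega$.

We use the inequality $|\sqrt t-1|\le|t-1|$ for $t\ge0$. It shows that the rows of $B-I$ indexed by $H$ have norm at most $\eta$. For $i\in H'$ we have $|U^Te_i|\le\sqrt2\,\eta$, and

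$$|(V^{1/2}-I)e_i|\le|(V-I)e_i|\le\eta+\sqrt{2\omega}\,\eta .$$

The sum of these two bounds is at most $4\sqrt\omega\,\eta$.

*Step (iii): Construction of a nonnegative random vector.*

Let $s=\sqrt{\theta/18}$, and let $\zeta_1,\dots,\zeta_m$ be independent standard normal variables. Choose a Lipschitz function $\psi\ge-s$ such that $\psi(\zeta_1)$ has mean $0$ and variance $1$. To obtain one, center and normalize $(\zeta_1-\tau)_+$. By the Cauchy–Schwarz inequality, the ratio of its mean to its standard deviation tends to $0$ as $\tau\to\infty$. The Lipschitz constant $l$ of $\psi$ depends only on $\theta$.

Put $z_i=\psi(\zeta_i)$ and $v=Bz$. Then $Ev=0$ and $\operatorname{Cov}v=Y$, and Step (ii) gives $E(v_i-z_i)^2\le16\omega\eta^2$. Let

$$u_i=(-v_i-2s)_+ .$$

Since $z_i\ge-s$, we have $u_i\le(|v_i-z_i|-s)_+$. Consequently

$$\Pr\{u_i>0\}\le p=16\omega\eta^2/s^2,\qquad Eu_i\le4\sqrt\omega\,\eta .$$

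Take $\eta$ so small that $4\sqrt\omega\,\eta\le s$. Then the vector $x=v+u-Eu+3s\mathbf 1$ is nonnegative, and

$$E\,xx^T=\operatorname{Cov}(v+u)+\tfrac\theta2J .$$

We must bound the effect of $u$ in operator norm. For a unit vector $y$, the quantity $y^Tu$ is a Lipschitz function of $\zeta$. Almost everywhere its gradient is

$$-\operatorname{diag}\big(\psi'(\zeta_j)\big)\,B^T\big(y_i1_{\{u_i>0\}}\big)_i .$$

The Gaussian Poincaré inequality $\operatorname{Var}F\le E|\nabla F|^2$ [13, Theorem 3.20] gives $\operatorname{Var}(y^Tu)\le l^2\omega p$. Since $\operatorname{Var}(y^Tv)\le\omega$, the matrix $Z=Y-\operatorname{Cov}(v+u)$ satisfies

$$\|Z\|\le2\omega l\sqrt p+\omega l^2p .$$

This is at most $\theta/16$ if $\eta$ is sufficiently small in terms of $\theta$ and $\omega$. Then

$$Y+\theta(I+J)=E\,xx^T+\tfrac\theta2\big(I+J+\tfrac2\theta Z\big)+\tfrac\theta2I,$$

which is completely positive by Step (i). □

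**Proof of Lemma 3:** We use two standard facts.

First, for a $k\times l$ standard normal matrix with $k\ge l$, all singular values lie within $\sqrt l+t$ of $\sqrt k$, except with probability at most $2e^{-t^2/2}$ [14, Theorem II.13].

Second, let $\Omega$ be a subset of the unit sphere of $R^m$, and let $M=\sup\{x^TGu:x\in\Omega,\ |u|=1\}$. Then

$$EM\le E\sup_{x\in\Omega}\zeta^Tx+\sqrt r,\qquad \Pr\{M>EM+t\}\le e^{-t^2/2},$$

where $\zeta$ is a standard normal vector. These are the Chevet–Gordon inequality [15] and Gaussian concentration [13, Theorem 5.6].

Let $\Omega$ be the nonnegative part of the sphere, so that $E\sup_\Omega\zeta^Tx\le E|\zeta_+|\le\sqrt{m/2}$. Take $t=\sqrt r$ in both facts. Except with probability $3e^{-r/2}$, every $x\in\Omega$ satisfies

$$|\Pi x|=\sup_{|u|=1}\frac{x^TGu}{|Gu|}\le\frac{\sqrt{m/2}+2\sqrt r}{\sqrt m-2\sqrt r}\le\frac{2^{-1/2}+2\sqrt\beta}{1-2\sqrt\beta},$$

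and also $\|Y\|\le4m/r\le8/\beta$. A small $\beta$ gives (4), and we put $\omega=8/\beta$.

Next let $\gamma\le\beta\eta^2/72$ and $|H|=\lfloor\gamma m\rfloor$, so that $\sqrt{|H|}\le\eta\sqrt r/6$. Apply the first fact, with $t=\eta\sqrt r/6$, to the transpose of the matrix formed by the rows of $G$ in $H$. Except with probability $2\exp(-\beta\eta^2m/144)$,

$$\|Y_{HH}-I\|\le(1+\eta/3)^2-1\le\eta .$$

There are at most $(e/\gamma)^{\gamma m}$ such sets, and every smaller set lies in one of them. Choosing $\gamma$ so that also $\gamma\log(e/\gamma)\le\beta\eta^2/288$ proves (5), with an exponentially small probability of failure.

Finally, if $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Delta$, the left side of (6) equals

$$\prod_j\big[e^{-\lambda_j}(1-2\lambda_j)^{-1/2}\big]^r.$$

For $|\lambda|\le1/4$ we have $-\lambda-\frac12\log(1-2\lambda)\le2\lambda^2$, and (6) follows. □
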